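# A Square-Root Law for Recovering Connected Binary Shapes from Blurred Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—Razavikia, Amini and Daei recover an $n\times n$ binary shape with an $r$-sparse gradient from blurred samples by minimizing a Hankel nuclear norm. We study how far such guarantees can be improved. We prove that every connected shape with an $r$-sparse gradient is determined, among such shapes, by its moments of degree $\mathcal O(\sqrt r\log^2 r)$, and that degree $\Omega(\sqrt{r/\log r})$ is necessary. The best earlier upper bound known to us is $\mathcal O(r^{2/3})$. Consequently, $\mathcal O(r\log^4 r)$ uniform samples under a suitable B-spline blur identify every such shape in the central part of the frame. No incoherence condition is needed, and noise of size $n^{-\mathcal O(\sqrt r\log^2 r)}$ is tolerated. For $n\ge r^4$, this exponent is optimal for the scheme up to logarithmic factors. The decoder is an exhaustive search. In contrast, for $r\le n$ and Hankel windows proportional to the image size, the Hankel program needs $\Omega(r^2)$ samples on a product grid to recover all these shapes, for every separable kernel.**

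***Index Terms*—Binary shape, Hankel structure, lower bounds, shape from moments.**

## I. Introduction

A binary shape is described by its boundary, so the cost of recovering it from a blurred image should depend on the length of that boundary. Razavikia, Amini and Daei [1] measure this length by the number $r$ of nonzero entries of the discrete gradient. Building on structured matrix completion [2], [3], they minimize the nuclear norm of a Hankel matrix formed from the Fourier transform of the gradient.

Their first theorem guarantees recovery from $\mathcal O(r\log^4 n)$ random samples, up to factors depending on the shape and the kernel. Their second bounds the noise amplification in terms of the smallest singular values of the blur. Their experiments use uniform sampling, which neither theorem covers. We ask what can be guaranteed in terms of $r$ and $n$ alone, and whether the Hankel program attains it.

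The question leads to moments, which can be computed from uniform samples when the kernel reproduces polynomials [4]. The vertices of a polygon are determined by moments of degree linear in their number [5], and shapes with algebraic boundaries are treated in [6]. Discreteness gives further uniqueness results for binary signals [7], [8].

A binary sequence of length $n$ is determined by its moments of degree $\mathcal O(\sqrt n)$ [9]. For $n\times n$ binary images, Kós, Ligeti and Sziklai [10] obtained $\mathcal O(n^{2/3})$, and counting shows that the exponent $2/3$ is optimal for unrestricted images. Their theorem gives $\mathcal O(r^{2/3})$ for connected shapes, the best earlier bound that we know. A recent preprint [11] gives a quadratic lower bound for lattice sets not determined by their X-rays. It does not apply here, because equality of X-rays is stronger than equality of moments.

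### A. Contributions

We show that the correct exponent for connected shapes is $1/2$. The main step is Theorem 1: a nonzero integer polynomial in two variables, whose degree and coefficient $\ell_1$ norm are at most $B$, vanishes at $(1,1)$ to order $\mathcal O(\sqrt B\log^2B)$. Theorem 2 converts this into sampling guarantees, and Theorem 3 gives lower bounds for every decoder. Theorem 4 shows that the Hankel program loses a square on product grids.

To prove Theorem 1, we first show that a counterexample must be supported on few lines. This combines a standard Cayley–Bacharach argument [12] with counts of lattice points on curves [13]–[15]. We then separate one line from the others by reducing modulo many primes. The passage from moments to sums over residue classes is also used in sequence reconstruction [16].

Theorem 3 uses the classical pigeonhole construction of equal power sums. Theorem 4 uses vertex rounding in the manner of Beck and Fiala [17], and its quadratic loss is analogous to the one known for Kronecker measurements of sparse vectors [18].

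### B. Notation

We write $[n]=\{1,\dots,n\}$ and $\Theta=[n]^2$, and extend images by zero to $\mathbb Z^2$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ and $\|\cdot\|_1$. For a finitely supported $H$, put $\langle H,f\rangle=\sum_xH(x)f(x)$. A *moment of degree $j$* is this number for a monomial $f$ of total degree $j$. Logarithms are natural. Constants $c,C>0$ are absolute unless stated otherwise and may change between uses.

### C. Organization of the paper

Section II describes the model, Section III states the recovery guarantees, and Section IV states the lower bounds. All proofs are in the appendices.

## II. Shapes and Their Measurements

### A. Connected Shapes

The gradient $\mathcal W(\boldsymbol X)$ of [1] is the $2n\times2n$ block-diagonal matrix whose blocks have entries
$$X[a,b]-X[a+1,b]\quad\text{and}\quad X[a,b]-X[a,b+1],\qquad(a,b)\in\Theta.$$
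For $r\ge2$, let $\mathcal S_r$ be the set of nonzero binary images $\boldsymbol I$ with connected support for which $\mathcal W(\boldsymbol I)$ has at most $r$ nonzero entries. Pixels sharing an edge or a corner are adjacent. Holes and arbitrarily rough boundaries are allowed.

Given a kernel $\varphi$ and a sampling set $\Omega\subseteq\Theta$, the data $\boldsymbol Y$ satisfy
$$\|\boldsymbol Y-\mathcal P_\Omega(\varphi*\boldsymbol I)\|_{\rm F}\le\eta,$$
where $\mathcal P_\Omega$ retains the entries in $\Omega$. Uniform sampling with stride $R$ means $\Omega=\Omega_R:=\Theta\cap(R\mathbb Z)^2$.

**Definition 1.** A kernel with $\sum_t\varphi(t)=1$ *reproduces degree $m$ at stride $R$* if, for each polynomial $f$ of degree at most $m$, the sum $\sum_{t\in u+R\mathbb Z^2}\varphi(t)f(t)$ is independent of $u\in\mathbb Z^2$.

This is the discrete Strang–Fix condition. At stride $1$, every finitely supported kernel of sum one satisfies it for all $m$.

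For odd $R$, let $\beta_{q,R}$ be the $q$-fold convolution of the uniform distribution on $\{-\frac{R-1}2,\dots,\frac{R-1}2\}$. The *B-spline kernel of order $q$* is $\varphi_{q,R}=\beta_{q,R}\otimes\beta_{q,R}$. It reproduces degree $q-1$ at stride $R$, because the generating function of $\beta_{q,R}$ vanishes to order $q$ at every $R$th root of unity other than $1$.

### B. The Hankel Program

Let $\widehat{\boldsymbol Z}$ be the unnormalized two-dimensional DFT of $\boldsymbol Z=\mathcal W(\boldsymbol X)$. Given window sizes $d_1,d_2$, let $\mathcal{HF}_{\mathcal W}(\boldsymbol X)$ have entries $\widehat Z[i+j]$, where $0\le i_s<d_s$ and $0\le j_s\le2n-d_s$ for $s=1,2$. Write $N(\boldsymbol X)=\|\mathcal{HF}_{\mathcal W}(\boldsymbol X)\|_*$. The programs of [1] are the cases $\eta=0$ and $\eta>0$ of
$$\min_{\boldsymbol X\in[0,1]^{n\times n}}N(\boldsymbol X)\quad\text{s.t.}\quad\|\mathcal P_\Omega(\varphi*\boldsymbol X)-\boldsymbol Y\|_{\rm F}\le\eta.\tag{1}$$

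## III. Recovery Guarantees

**Theorem 1.** *Let $B\ge2$. Every nonzero $H:\mathbb Z^2\to\mathbb Z$ supported in $[-B,B]^2$ with $\|H\|_1\le B$ has a nonzero moment of degree at most $C\sqrt B\log^2B$.*

From now on, $m(r)=\lceil C\sqrt r\log^2r\rceil$ for a sufficiently large absolute constant $C$.

**Corollary 1.** *Distinct shapes in $\mathcal S_r$ differ in a moment of degree at most $m(r)$. Distinct $n\times n$ binary images with $r$-sparse gradients, connected or not, differ in a moment of degree at most $m(n+r)$.*

We next bound the distance between the samples of two shapes. If this distance is always at least $\delta$ within a class, choosing the member closest to the data gives exact recovery for $\eta<\delta/2$.

**Theorem 2.** *Let $m=m(r)$.*

*(a) Suppose that $\varphi$ is supported in $[-L,L]^2$ and reproduces degree $m$ at stride $R\le n$. Then distinct $\boldsymbol I,\boldsymbol I'\in\mathcal S_r$ supported in $\{L+1,\dots,n-L\}^2$ satisfy*
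$$\|\mathcal P_{\Omega_R}(\varphi*(\boldsymbol I-\boldsymbol I'))\|_{\rm F}\ge n^{-m-2}.\tag{2}$$

*(b) Let $q=m+1\le n/2$, let $R$ be the largest odd integer not exceeding $n/(2q)$, and take $\varphi=\varphi_{q,R}$. Then $|\Omega_R|\le36q^2=\mathcal O(r\log^4r)$, and (2) holds for distinct shapes of $\mathcal S_r$ supported in $(n/4,3n/4]^2$.*

*(c) Let $n\ge8m$ and $\varphi=\psi\otimes\psi$, where $\psi$ has sum one and is proportional to $(n^2-t^2)_+^m$. Let $\Omega$ consist of $4(2m+1)^2$ independent uniform pixels. With probability at least $1-e^{-(2m+1)^2/2}$, every two distinct shapes in $\mathcal S_r$ differ by at least $n^{-4m-2}/4$ in some sample.*

**Remark 1.** With full sampling, part (a) applies to every kernel of sum one supported in $[-L,L]^2$. Unlike the noise bound in [1, Theorem 2], it involves no singular value of the blur. None of the three parts involves an incoherence parameter.

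**Remark 2.** Connectedness can be dropped from Theorem 2 if $m(r)$ is replaced by $m(n+r)$. For $r\ge n$, this changes only the constants.

## IV. Lower Bounds

In this section $r\le n$, and $\Theta_0$ is any $r\times r$ square of pixels in $\Theta$. All examples lie in $\Theta_0$, so they do not rely on effects at the edge of the frame.

### A. Arbitrary Decoders

**Theorem 3.** *For all sufficiently large $r$, there is an integer $j\ge c\sqrt{r/\log r}$ such that the following hold.*

*(a) Two distinct shapes of $\mathcal S_r$ in $\Theta_0$ have the same moments of every degree below $j$.*

*(b) For every $q\ge1$ and odd $R\ge r$, two distinct shapes of $\mathcal S_r$ in $\Theta_0$ satisfy*
$$\|\mathcal P_{\Omega_R}(\varphi_{q,R}*(\boldsymbol I-\boldsymbol I'))\|_{\rm F}\le(r/R)^j.$$
*If $q\le j$, their samples coincide. If $q>j$, the bound holds even with all pixels observed.*

*(c) Let $\varphi=\phi\otimes\psi$ with $\|\phi\|_1,\|\psi\|_1\le1$, let $\Omega=\Omega^{(1)}\times\Omega^{(2)}$, and let $0<\eta\le1$. If some decoder recovers every shape of $\mathcal S_r$ in $\Theta_0$ under all noise of norm at most $\eta$, then*
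$$\min_s|\Omega^{(s)}|\ge\frac{cr}{\log(n/\eta)}.$$

**Remark 3.** Consider the scheme of Theorem 2(b) with $r$ large and $n\ge r^4$. Then $r/R\le n^{-1/2}$, so its largest tolerable noise level $\eta_*$ satisfies
$$c\sqrt{\frac r{\log r}}\le\frac{\log(1/\eta_*)}{\log n}\le C\sqrt r\log^2r.$$
At the noise level guaranteed by Theorem 2(b), every scheme covered by Theorem 3(c) needs at least $cr/(\log^4r\,\log^2n)$ samples. Thus the sample count is also optimal among these schemes, up to logarithmic factors.

### B. The Hankel Program

**Theorem 4.** *Fix $\alpha\in(0,\frac12]$, and suppose that $\alpha\le d_s/(2n)\le1-\alpha$ for $s=1,2$. There are $c_\alpha>0$ and $r_\alpha$ such that the following holds for $r\ge r_\alpha$. Assume either that*

*(a) $\varphi$ is any separable kernel, $\Omega=\Omega^{(1)}\times\Omega^{(2)}$ with $\min_s|\Omega^{(s)}|\le c_\alpha r$, and $\eta\ge0$; or that*

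*(b) $\varphi=\varphi_{q,R}$ and $\Omega=\Omega_R$ with $R\ge r$ odd, and either $q\le c_\alpha r$ or $\eta\ge(r/R)^{c_\alpha r}$.*

*Then there is $\boldsymbol I\in\mathcal S_r$ in $\Theta_0$ such that, for the exact data $\boldsymbol Y=\mathcal P_\Omega(\varphi*\boldsymbol I)$, every minimizer $\widehat{\boldsymbol I}$ of (1) satisfies $\|\widehat{\boldsymbol I}-\boldsymbol I\|_1\ge c_\alpha r$.*

**Remark 4.** The choice $d_1=d_2=n/2$ in [1] corresponds to $\alpha=1/4$. By part (a), program (1) needs $\Omega(r^2)$ product-grid samples to recover all these shapes, where $\mathcal O(r\log^4r)$ suffice to identify them. By part (b), at strides $R\ge r$ it needs B-splines of order $\Omega(r)$, where order $\mathcal O(\sqrt r\log^2r)$ suffices away from the frame edge. This does not contradict [1, Theorem 1], which assumes random sampling.

## V. Conclusion

Up to logarithmic factors, $\sqrt r$ is the moment degree needed to identify connected binary shapes with $r$-sparse gradients. It also governs the spline order and the precision required under wide B-spline blur, where the Hankel program needs order linear in $r$. The results are asymptotic, and we have not optimized the constants. We leave open the remaining factor $\log^{5/2}r$ and the existence of a polynomial-time decoder attaining Theorem 2.

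## Appendix A: Proof of Theorem 1

Increasing $B$ weakens the hypotheses, so we may assume that $B$ exceeds any fixed absolute constant. Put $\ell=\log B$, and let $v_p$ denote the $p$-adic valuation.

### A. Lattice Points on Curves

The first lemma is a standard determinant estimate; compare [15] and [13, Section 2].

**Lemma 1.** *Let $x_1,\dots,x_D\in\mathbb Z^2$ and $f_1,\dots,f_D\in\mathbb Z[X,Y]$, with $\Delta=\det(f_i(x_j))\ne0$. Let $p$ be prime.*

*(a) If at least $D'$ of the points lie in a union of at most $K$ residue classes modulo $p$, then $v_p(\Delta)\ge\frac{D'}2\lfloor\sqrt{D'/(2K)}\rfloor$.*

*(b) Suppose that all the points are zeros of a primitive $F\in\mathbb Z[X,Y]$ and are congruent to $u$ modulo $p$. If $F\bmod p$ has multiplicity $\nu$ at $u$, then $v_p(\Delta)\ge\frac D2\lfloor D/(2\nu)\rfloor$.*

*Proof.* The vectors $(f(x_1),\dots,f(x_D))$, for $f\in\mathbb Z[X,Y]$, form a subgroup of $\mathbb Z^D$ whose index divides $\Delta$. Suppose its image modulo $p^i$ has at most $g_i$ generators. Then at least $D-g_i$ of its Smith invariants are divisible by $p^i$. Hence
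$$v_p(\Delta)\ge\sum_{i\ge1}(D-g_i)_+.\tag{3}$$

On one residue class, $f$ agrees modulo $p^i$ with its Taylor polynomial of degree below $i$. In (a), the image therefore lies in an abelian group with at most $D-D'+Ki^2$ generators, and we may take this value for $g_i$.

In (b), evaluation modulo $p^i$ factors through $\mathbb Z[X,Y]/(F,\mathfrak m^i)$, where $\mathfrak m=(p,X-u_1,Y-u_2)$. This is a finite abelian $p$-group. Its minimal number of generators is the dimension of its reduction modulo $p$, namely
$$\binom{i+1}2-\binom{(i-\nu)_++1}2\le\nu i.$$
Both claims now follow from (3). ∎

We use two published results.

* An integral affine plane curve over $\mathbb Q$ of degree $e$ has at most $Ce^3B^{1/e}(\log B+e)$ lattice points in $[-B,B]^2$ [13, Theorem 3].
* The multiplicities of a nonzero polynomial of degree at most $e$ at the points of $\mathbb F_p^2$ sum to at most $ep$. This is the Schwartz–Zippel lemma with multiplicities [19].

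With a larger power of $\ell$, the next lemma follows from Binyamini, Cluckers and Kato [14]. We follow their division into points of low and high multiplicity, and treat the latter by averaging.

**Lemma 2.** *Let $F$ be irreducible over $\mathbb Q$ of degree $e\ge2$. If $T$ is a set of at most $B$ lattice zeros of $F$ in $[-B,B]^2$, then $|T|\le Ce\sqrt B\,\ell^2$.*

*Proof.* By [13], the ratio $|T|/e$ is $\mathcal O(\sqrt B\ell)$ for $e=2$ and $\mathcal O(B^{1/3}\ell^9)$ for $3\le e<\ell^3$. So assume $e\ge\ell^3$, and scale $F$ to be primitive in $\mathbb Z[X,Y]$. Put $P=A\ell^3$, where $A$ is a large absolute constant. We claim that
$$|T|\le102\,e^2P\ell.\tag{4}$$
The geometric mean of (4) and $|T|\le B$ then proves the lemma.

We apply Lemma 1 to the $D=\binom{d+2}2$ monomials of degree at most $d$, for two choices of $d\ge1$. For points of $T$ and $\Delta\ne0$,
$$\log|\Delta|\le\log(D^DB^{dD})\le2dD\ell.\tag{5}$$

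Call a zero of $F\bmod p$ *low* if its multiplicity $\nu$ is at most $e/(52\ell)$, and *high* otherwise. For a low zero, take $d=\lceil50\nu\ell\rceil\le51\nu\ell<e$. Then $D/(2\nu)\ge12d\ell$. A nonzero determinant on points of $T$ in this class would satisfy $\log|\Delta|\ge3dD\ell\log2$ by Lemma 1(b), contradicting (5).

These points therefore lie on a curve of degree at most $d<e$. By Bézout's theorem there are at most $51e\nu\ell$ of them. Summing multiplicities, the low classes contain at most $51e^2p\ell$ points of $T$. Also, there are at most $52p\ell$ high classes.

Suppose that (4) fails. Then, for every prime $p\le P$, at least half of $T$ lies in high classes. Now take $d=\lceil30\sqrt{P\ell}\rceil$, so that $D\ge450P\ell$. For large $B$, we have $d<e$ and $Ded/|T|\le1/10$.

Draw $x_1,\dots,x_D$ independently and uniformly from $T$. Given the draws before $x_i$, some nonzero polynomial of degree at most $d$ vanishes on them, and it has at most $ed$ zeros in $T$. If $x_i$ avoids these zeros, its evaluation vector is outside the span of the earlier ones. Thus $\Pr(\Delta=0)\le1/10$.

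For each $p\le P$, Markov's inequality shows that at least $D/4$ draws lie in high classes with probability at least $1/3$. By Lemma 1(a), with probability at least $1/5$ we have both $\Delta\ne0$ and
$$v_p(\Delta)\ge\frac D8\left\lfloor\sqrt{\frac D{416P\ell}}\right\rfloor\ge\frac{c\,dD}{\sqrt{P\ell}}.$$
Taking expectations in (5) and using $\sum_{p\le P}\log p\ge cP$ gives
$$2dD\ell\ge c\,dD\sqrt{P/\ell}=c\sqrt A\,dD\ell,$$
with $c$ independent of $A$. This is false for large $A$. ∎

### B. Separating One Line

When $H$ is supported on $k$ lines, multiplying by the equations of the other lines isolates one of them. This introduces weights as large as $B^{\mathcal O(k)}$. The next lemma removes them without a loss depending on $k$.

**Lemma 3.** *Let $1\le k\le\sqrt{2B}$ and $\mu=\lceil200\sqrt B\,\ell\rceil$. Let $h:\mathbb Z\to\mathbb Z$ be nonzero, supported in $[-2B,2B]$, with $\|h\|_1\le B/k$. Let $F$ be a product of fewer than $k$ factors $at-b$, with integers $|a|,|b|\le8B^2$, having no zero on the support of $h$. Then $\langle h,Ff\rangle\ne0$ for some polynomial $f$ of degree at most $\mu$.*

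*Proof.* Suppose not. Keeping $h$ and $k$ fixed, choose a counterexample $F$ with the fewest factors. It has no constant factors, and we may normalize each factor so that $a\ge1$ and $\gcd(a,b)=1$. Every subproduct is bounded by $B^{4k}$ on $[-4B,4B]$. Put $Q=B^{4k+1}$, and note that $Q<2^\mu$.

*Step 1: the roots are small integers.* Write $F=(at-b)G$ for any one factor, and set $u=\langle h,G\rangle$. Dividing $f$ by $at-b$ gives
$$\langle h,Gf\rangle=u\,f(b/a)\qquad(\deg f\le\mu).\tag{6}$$
By minimality $u\ne0$, so $1\le|u|\le Q$. For $f=t^\mu$, the left side of (6) is an integer. Hence $a^\mu$ divides $u$, which forces $a=1$. The same identity gives $|b|^\mu\le Q(2B)^\mu$, so $|b|<4B$.

*Step 2: $u$ is a small integer multiple of $G(b)$.* Let $\Pi$ be the number of primes in $(\mu/2,\mu]$. By the prime number theorem, $\Pi\ge100\sqrt B$. For each such prime, put
$$s_p=\sum_{t\equiv b\ (\mathrm{mod}\ p)}h(t).$$
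Apply (6) to $f=1-(t-b)^{p-1}$. Fermat's little theorem gives
$$u\equiv G(b)s_p\pmod p.\tag{7}$$
Every $t$ in the support of $h$ satisfies $0<|t-b|<6B<(\mu/2)^2$, so it contributes to at most one $s_p$. Thus $\sum_p|s_p|\le B/k$, and at least half of the primes have $|s_p|\le2B/(k\Pi)$. Some integer $s$, with $|s|\le B/k$, is therefore the value of $s_p$ for at least
$$\frac{\Pi/2}{1+4B/(k\Pi)}\ge\min\left\{\frac\Pi4,\frac{k\Pi^2}{16B}\right\}\ge17k$$
primes. Their product exceeds $B^{8k}>2Q$. By (7) it divides $u-sG(b)$, whose absolute value is at most $2Q$. Hence $u=sG(b)$. In particular $G(b)\ne0$, so $b$ is a simple root of $F$.

*Step 3: removing the weight.* We have shown that $F=\prod_i(t-b_i)$ with distinct integers $|b_i|<4B$. Moreover, $G_i=F/(t-b_i)$ satisfies $\langle h,G_i\rangle=s^{(i)}G_i(b_i)$ for integers $|s^{(i)}|\le B/k$. Division by $F$ and Lagrange interpolation of the remainder give
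$$\langle h,f\rangle=\sum_is^{(i)}f(b_i)\qquad(\deg f\le\mu).$$
This also holds when $F=1$, with an empty sum. Thus $\widetilde h=h-\sum_is^{(i)}\delta_{b_i}$ annihilates all polynomials of degree at most $\mu$. It is integer-valued, is supported in $[-4B,4B]$, and has $\|\widetilde h\|_1\le B$. It is nonzero because no $b_i$ lies in the support of $h$.

Let $t_0$ be the largest point of its support. With $T_\mu$ the Chebyshev polynomial, take
$$f(t)=T_\mu\left(1+\frac{t-t_0+1}{4B}\right).$$
Then $|f|\le1$ at all other support points, while $f(t_0)\ge\frac12(1+(2B)^{-1/2})^\mu>B$. So $\langle\widetilde h,f\rangle\ne0$, a contradiction. ∎

### C. Completion of the Proof

Suppose that $H$ annihilates all polynomials of degree at most $C_0\sqrt B\ell^2$, with $C_0$ sufficiently large. Let $S$ be its support. No polynomial of this degree can *isolate* a point of $S$, meaning that it is nonzero at that point and zero on the rest of $S$.

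Since $|S|\le B$, a nonzero rational polynomial of degree at most $\sqrt{2B}$ vanishes on $S$. Among its irreducible factors over $\mathbb Q$, choose a minimal family $F_1,\dots,F_k$ whose zero sets cover $S$. Each $F_i$ has a *private* point of $S$, at which no other member vanishes.

*All the $F_i$ are linear.* Suppose that $F=F_i$ has degree $e\ge2$. Let $T=S\cap\{F=0\}$, let $x\in T$ be private, and put $e'=\max\{e,\lceil2|T|/e\rceil\}$. Polynomials of degree at most $e'$, modulo $F$, form a space of dimension
$$\tfrac12e(2e'-e+3)>|T|.$$
So some $F'$ coprime to $F$, of degree $1\le e''\le e'$, vanishes on $T$.

Homogenize $F$ and $F'$, and choose a linear form $w$ that is nonzero at their finitely many common complex projective zeros. Modulo $w$ they are coprime binary forms. Their Sylvester matrix is invertible, so they generate every binary form of degree at least $e+e''-1$. Any ternary form $f$ of such a degree is therefore congruent to $wf_1$ modulo $(F,F')$, where $f_1$ has degree one less. On $T$, the forms $f$ and $f_1$ have the same zeros.

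Start with any form isolating $x$ within $T$ and repeat this reduction. We obtain an isolating form of degree at most $e+e''-2\le2e+2|T|/e$. Dehomogenize it and multiply by the other $F_j$. The result isolates $x$ within $S$, and has degree $\mathcal O(\sqrt B\ell^2)$ by Lemma 2. This is a contradiction.

*The linear case.* Now $S$ lies on $k\le\sqrt{2B}$ lines. Each contains at least two points of $S$, since otherwise the product of the other equations would isolate a point. We may therefore take $F_i(x)=\det(x-y_i,z_i-y_i)$ with distinct $y_i,z_i\in S$.

The sets of private points are disjoint. On one of them, say that of $F_1$, the sum of $|H|$ is at most $B/k$. Parametrize the lattice points of this line by $x_0+tv$, where $x_0\in S$ and $v$ is primitive. Then $\|v\|_\infty\le2B$, and its points in $S$ have $|t|\le2B$.

Let $h(t)=H(x_0+tv)$ at private points and $h(t)=0$ elsewhere, and put $F(t)=\prod_{i\ge2}F_i(x_0+tv)$. These satisfy the hypotheses of Lemma 3, which supplies $f$ of degree at most $\mu$ with $\langle h,Ff\rangle\ne0$. Extend $t$ to an affine function on the plane. Then
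$$\Big\langle H,\ f(t(x))\prod_{i\ge2}F_i(x)\Big\rangle=\langle h,Ff\rangle\ne0.$$
This polynomial has degree at most $\mu+k-1\le C_0\sqrt B\ell^2$, the final contradiction. ∎

## Appendix B: Proofs of the Recovery Guarantees

*Proof of Corollary 1.* The last pixel of each maximal horizontal or vertical run of ones gives a nonzero entry of the gradient. An image with an $r$-sparse gradient thus has at most $r$ runs. If it is connected, it fits in an $r\times r$ square.

Suppose that $\boldsymbol E=\boldsymbol I-\boldsymbol I'\ne0$ has vanishing moments through the stated degree. Then so does $H(a,b)=E[a,b]-E[a+1,b]$, defined on all of $\mathbb Z^2$. Moreover, $H\ne0$ and $\|H\|_1\le4r$.

In the connected case, the two shapes have the same centroid, so an integer translation puts the support of $H$ in $[-4r,4r]^2$. Translation preserves the vanishing of all moments through a given degree, so Theorem 1 with $B=4r$ gives a contradiction. In the general case, use $B=4(n+r)$. ∎

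*Proof of Theorem 2.* Put $\boldsymbol E=\boldsymbol I-\boldsymbol I'$.

(a) Let $f$ be a monomial of least degree with $\langle\boldsymbol E,f\rangle\ne0$. Its degree is at most $m$, and this moment is an integer. By Definition 1,
$$\sum_{y\in R\mathbb Z^2}f(y)(\varphi*\boldsymbol E)(y)=R^{-2}\sum_xE[x]\sum_t\varphi(t)f(x+t)=R^{-2}\langle\boldsymbol E,f\rangle.$$
The last equality holds because $\sum_t\varphi(t)f(x+t)-f(x)$ has lower degree than $f$. The support of $\varphi*\boldsymbol E$ lies in $\Theta$, where $|f|\le n^m$. Since $|\Omega_R|\le(n/R)^2$, the Cauchy–Schwarz inequality bounds the left side of (2) below by $R^{-1}n^{-m-1}\ge n^{-m-2}$.

(b) Here $R\ge n/(6q)$ and $L=q(R-1)/2\le n/4$. Apply (a).

(c) Let $g(t)=(n^2-t^2)^m$ and $Z=\sum_{|t|\le n}g(t)\le2n^{2m+1}$. On $\Theta$, the function $Z^2(\varphi*\boldsymbol E)$ equals the integer polynomial
$$P(y)=\sum_{i,j\le2m}\frac{(-1)^{i+j}}{i!\,j!}\langle\boldsymbol E,x_1^ix_2^j\rangle\,g^{(i)}(y_1)g^{(j)}(y_2).$$
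The products of derivatives are linearly independent, so $P\ne0$ by Corollary 1.

Polynomials of degree at most $2m$ in each variable form a space of dimension $D=(2m+1)^2$. A nonzero member vanishes on at most a fraction $4m/n\le1/2$ of $\Theta$. Thus, while the subspace vanishing at all earlier draws is nonzero, each new draw lowers its dimension with conditional probability at least $1/2$. By Hoeffding's inequality, it is zero after $4D$ draws with probability at least $1-e^{-D/2}$. On this event, every such $P$ takes a nonzero integer value on $\Omega$, giving a sample difference of at least $Z^{-2}$. ∎

## Appendix C: Proofs of the Lower Bounds

The generating function of $\beta_{q,R}$ is a monomial times $R^{-q}(1-z^R)^q(1-z)^{-q}$. Expanding it shows that $\mathbb Z$ splits into *blocks* of $R$ consecutive integers, on each of which all the functions $x\mapsto\beta_{q,R}(y-x)$, $y\in R\mathbb Z$, are polynomials of degree below $q$. If $R\ge r$, at least $r/2$ consecutive columns of $\Theta_0$ lie in one block.

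**Lemma 4.** *Let $\boldsymbol E$ have entries in $[-1,1]$ and be supported on $M$ rows and $\lambda\le r/4$ consecutive columns of one block. Suppose that every row has vanishing moments of degree below $j$, and that $M\lambda\le2^j$. If $q\le j$, then $\mathcal P_{\Omega_R}(\varphi_{q,R}*\boldsymbol E)=0$. If $q>j$, then $\|\varphi_{q,R}*\boldsymbol E\|_1\le(r/R)^j$.*

*Proof.* The first claim follows from the polynomial property of a block. For the second, each row is the $j$th difference of its $j$-fold cumulative sum. By the moment conditions, that sum is supported on the same columns, and its $\ell_1$ norm is at most $\lambda^{j+1}$. Move the differences onto $j$ of the boxes forming $\beta_{q,R}$. Each differenced box has $\ell_1$ norm $2/R$, so
$$\|\varphi_{q,R}*\boldsymbol E\|_1\le M\lambda(2\lambda/R)^j\le(r/R)^j.\qquad∎$$

*Proof of Theorem 3.* Put $\lambda=\lfloor r/4\rfloor$. Consider the $2^\lambda$ shapes formed by a row of $\lambda$ ones with an arbitrary binary row $\varepsilon$ of length $\lambda$ directly below it. They are connected, and their gradients have at most $3\lambda+3\le r$ nonzero entries.

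Take $j=\lfloor\frac12\sqrt{\lambda/\log\lambda}\rfloor$. The vector $(\sum_{t=0}^{\lambda-1}\varepsilon_tt^a)_{0\le a<j}$ takes at most
$$\prod_{a<j}(\lambda^{a+1}+1)\le\lambda^{2j^2}<2^\lambda$$
values, so two choices of $\varepsilon$ share it. The corresponding shapes differ in only one row, which proves (a). For (b), place their columns in one block and apply Lemma 4 with $M=1$.

For (c), the samples of these shapes are a fixed matrix plus $uv^{\rm T}$. Here $u$ is fixed with $\|u\|_2\le1$, and $v\in[-1,1]^{\Omega^{(2)}}$ depends on $\varepsilon$. This cube splits into at most $(3\sqrt n/\eta)^{|\Omega^{(2)}|}$ cells of diameter at most $\eta$. Two shapes in one cell can produce the same data, so recovery requires
$$|\Omega^{(2)}|\log(3\sqrt n/\eta)\ge\lambda\log2.$$
Transposing the construction gives the bound for $\Omega^{(1)}$. ∎

*Proof of Theorem 4.* We build a striped shape that has the same measurements as a mostly gray image of much smaller norm.

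*Step 1: estimates for the norm.* Put $K=4n^2$ and $\boldsymbol Z=\mathcal W(\boldsymbol X)$. We have $\mathcal{HF}_{\mathcal W}(\boldsymbol X)=\boldsymbol U\operatorname{diag}(\operatorname{vec}\boldsymbol Z)\boldsymbol V^{\rm T}$, where $\boldsymbol U$ and $\boldsymbol V$ are row submatrices of the $K\times K$ matrix of the two-dimensional DFT. Hence
$$N(\boldsymbol X)\le K\|\boldsymbol Z\|_1\le4K\|\boldsymbol X\|_1,\qquad\|\mathcal{HF}_{\mathcal W}(\boldsymbol X)\|\le K\max_x|Z[x]|.\tag{8}$$
The entry $\widehat Z[k]$ occurs $w_1(k_1)w_2(k_2)$ times in the Hankel matrix, where
$$w_s(t)=\min\{t+1,\,d_s,\,2n-d_s+1,\,2n-t\}\ge\frac{\alpha n}2\sin^2\frac{\pi t}n.$$
Let $\partial_sZ[x]=\frac12(Z[x+e_s]-Z[x-e_s])$, with $e_s$ the coordinate vectors and cyclic indices. Parseval's identity gives
$$\|\mathcal{HF}_{\mathcal W}(\boldsymbol X)\|_{\rm F}^2\ge\frac{\alpha^2K^2}{16}\|\partial_1\partial_2\boldsymbol Z\|_{\rm F}^2.$$
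Since $\|\cdot\|_{\rm F}^2\le\|\cdot\|\,\|\cdot\|_*$, every binary $\boldsymbol X$ satisfies
$$N(\boldsymbol X)\ge\frac{\alpha^2K}{16}\|\partial_1\partial_2\boldsymbol Z\|_{\rm F}^2.\tag{9}$$
These estimates also hold for a centered DFT, because a frequency shift by $n$ preserves the squared sine.

*Step 2: a family of images.* Fix an even $M\ge1536/\alpha^2$. Put $J=\lfloor r/(4M^2)\rfloor$ and $j=\lfloor J/M^2\rfloor$. For large $r$, we have $JM^2\ge r/8$ and $j\ge c_\alpha r$.

Place $J$ adjacent $M\times M$ cells in a horizontal strip inside $\Theta_0$. Its width is at most $r/4$, and in case (b) we put its columns in one block. Let $\sigma$ be the $4$-periodic sequence $\frac12,\frac12,-\frac12,-\frac12$. For $\xi\in[-1,1]^J$, define $\boldsymbol X(\xi)$ to be zero outside the strip, one on the border of each cell, and $\frac12+\xi_i\sigma(a+b)$ at interior pixels $(a,b)$ of cell $i$.

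For $\varepsilon\in\{\pm1\}^J$, the image $\boldsymbol X(\varepsilon)$ is binary. It is connected, since every stripe reaches a cell border. Its gradient has at most $4JM^2\le r$ nonzero entries, so it belongs to $\mathcal S_r$.

Inside a cell, the vertical difference is $\pm g(a+b)$, where $g$ repeats $0,1,0,-1$. Applying $\partial_1\partial_2$ only changes its sign. Each cell therefore contributes at least $(M-5)(M-4)/2\ge M^2/4$ to the squared norm in (9). Thus
$$N(\boldsymbol X(\varepsilon))\ge\alpha^2KJM^2/64.\tag{10}$$

*Step 3: choosing the shape.* Impose the following linear conditions on $\boldsymbol E=\boldsymbol X(\xi)-\boldsymbol X(0)$.

* In case (a), write $\varphi=\phi\otimes\psi$ and assume $|\Omega^{(2)}|\le j$. Require each row of $\boldsymbol E$, convolved with $\psi$, to vanish on $\Omega^{(2)}$. If instead $|\Omega^{(1)}|\le j$, stack the cells vertically and use columns; (10) is unchanged.
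* In case (b), require each row of $\boldsymbol E$ to have vanishing moments of degree below $j$.

These are at most $Mj\le J/M$ homogeneous equations in $\xi$. Choose a vertex $\xi$ of their solution polytope in $[-1,1]^J$. At most $J/M$ of its coordinates lie in $(-1,1)$. Put $\varepsilon=\operatorname{sign}\xi$, with $\operatorname{sign}0=1$, and define
$$\boldsymbol I=\boldsymbol X(\varepsilon),\qquad\boldsymbol X'=\boldsymbol X(\varepsilon-\xi).$$
Then $\boldsymbol X'\in[0,1]^{n\times n}$ and $\boldsymbol I-\boldsymbol X'=\boldsymbol E$. The image $\boldsymbol X'$ is feasible for (1). In case (a), it has exactly the samples of $\boldsymbol I$. In case (b), feasibility follows from Lemma 4, whose hypothesis $JM^2\le2^j$ holds for large $r$.

*Step 4: comparing norms.* On the strip, $\boldsymbol X'$ equals $1/2$ except on at most $4MJ$ border pixels and in at most $J/M$ cells. Therefore
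$$\|\mathcal W(\boldsymbol X')\|_1\le(M+MJ)+2(4MJ+MJ)\le12MJ.$$
By (8), (10) and the choice of $M$, we get $N(\boldsymbol X')\le N(\boldsymbol I)/2$. Every minimizer consequently satisfies
$$4K\|\widehat{\boldsymbol I}-\boldsymbol I\|_1\ge N(\boldsymbol I)-N(\widehat{\boldsymbol I})\ge\tfrac12N(\boldsymbol I)\ge\frac{\alpha^2Kr}{1024}.$$
Decreasing $c_\alpha$ if necessary completes the proof. ∎
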